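\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mdframed,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Bits}{\{0,1\}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\polylog}{\mathsf{polylog}}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\RM}{\mathsf{RM}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\E}{\mathbf{E}}
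\DeclareMathOperator*{\avg}{avg}
\newcommand{\Params}[4]{\left[\begin{array}{rl}
\textsf{labeled random examples:}& #1\\
\textsf{messages:}& #2\\
\textsf{verifier's running time:}& #3\\
\textsf{prover's running time:}& #4
\end{array}\right]}

\title{Delegating Adaptive Query Learners\\ for Projection-Closed Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that for every class of Boolean functions closed under projections, agnostic learning with membership queries implies doubly-efficient PAC-verification from very few random examples, at a quasi-polynomial cost in time.
\begin{itemize}
\item Suppose that a query algorithm, which may be adaptive and improper, agnostically learns such a class under the uniform distribution on $\Bits^n$, to excess error $\eta=\Theta(\eps^3/\log n)$ in time $T\ge\max\{n,1/\eta\}$. Then under every product distribution the class has a two-message, statistically sound protocol with error $\opt+\eps$. The verifier uses $O(1/\eps)$ labeled random examples, and both parties run in time $T^{O(\log n)}$. Unlabeled points are not counted as examples.

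\item With one more message, and with random access to the prover's messages and to a public random string, the verifier's running time drops to $\poly(n,\log T,1/\eps)$.

\item For $\AC^0[p]$, with $p$ prime, we obtain both protocols unconditionally. The error is $(1+\gamma)\opt+\eps$, and the prover runs in quasi-polynomial time for all $\gamma\ge1/\polylog(n)$ and $\eps\ge1/\poly(n)$. The protocol of Gur et al.\ (STOC 2024) has error $\polylog(n)\cdot\opt$, and its verifier needs quasi-polynomially many examples.
\end{itemize}
As a consequence, for projection-closed classes and quasi-polynomial time, neither extra rounds nor membership queries for the verifier add power to PAC-verification with additive error.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Suppose that a class can be learned by a party that may request the label of any input. Can the outcome be checked by a party that holds only a handful of random examples?

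The \emph{PAC-verification} model of Goldwasser, Rothblum, Shafer and Yehudayoff \cite{GRSY21} makes this question precise. There is an arbitrary function $f\colon\Bits^n\to\Bits$ and a class $\cC$, whose best member has error $\opt$. A verifier that sees random labeled examples talks to an untrusted prover that has membership queries to $f$. With the honest prover, it should obtain a hypothesis of error at most $\alpha\cdot\opt+\eps$. No prover should be able to make it accept a worse one. Measuring the error of a hypothesis is easy, so the difficulty lies in being convinced that nothing in $\cC$ does better.

Gur, Jahanara, Khodabandeh, Rajgopal, Salamatian and Shinkar \cite{GJKRSS24} showed that $O(1/\eps)$ labeled examples suffice if the honest prover has unlimited time. The question is therefore about \emph{doubly-efficient} protocols, where the prover is efficient too. They built such protocols for heavy Fourier characters, juntas and $\AC^0[2]$, by hiding a random example among the queries of a suitable algorithm. This method requires non-adaptive queries and an analysis of the query pattern. It also spends at least one example for every query of the algorithm. For $\AC^0[2]$, the resulting verifier uses quasi-polynomially many examples and is no faster than the learner.

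They asked whether adaptive queries can be handled, whether $\AC^0[2]$ can be verified with additive error, and whether some class needs more than two rounds. Behind these lies a general question. A doubly-efficient protocol always gives a query learner, since one can simulate both parties. \emph{Does every query learner give a protocol?}

We prove that it does, with quasi-polynomial overhead, whenever the class is closed under projections. The learner is used as a black box, and the number of examples does not depend on the learner, on the class or on $n$.

\subsection{Our Results}

In this section the failure probability is constant. Both parties may draw unlabeled points from the underlying distribution. For the uniform distribution, these are just coin tosses.

\subsubsection{Verifying Arbitrary Query Learners}

A class is \emph{projection-closed} if it is preserved when each variable is replaced by a constant or a literal. Examples include juntas, affine functions, halfspaces, polynomials and polynomial threshold functions of bounded degree, and Fourier-sparse functions. So are decision trees, DNFs, formulas, branching programs and circuits of bounded size.

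\begin{theorem}[See Theorem~\ref{thm:main} for a formal statement]\label{thm:intro-main}
Let $\cC$ be projection-closed. Suppose that $\cC$ is agnostically learnable with membership queries under the uniform distribution, to excess error $\eta=\Theta(\eps^3/\log n)$ in time $T\ge\max\{n,1/\eta\}$.

Then under every product distribution, $\cC$ is PAC-verifiable with error $\opt+\eps$ in two messages. The verifier uses $O(1/\eps)$ random examples, and both parties run in time $T^{O(\log n)}$.
\end{theorem}

The learner may be adaptive and improper, and nothing is assumed about the distribution of its queries. The number of examples is optimal in the worst case over product distributions (Remark~\ref{rem:lower}).

The theorem preserves quasi-polynomial time, and so gives a characterisation at that scale. For projection-closed classes, query learning, verification with any number of rounds, and two-message verification from $O(1/\eps)$ examples are equivalent (Corollary~\ref{cor:equiv}).

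Theorem~\ref{thm:intro-main} does not preserve polynomial time. The overhead does become polynomial if the learner can handle members of $\cC$ whose inputs are replaced by $O(\log n)$-juntas (Corollary~\ref{cor:juntas}). For a circuit class, this means two more layers and polynomially more gates. In that case any approximation factor $\alpha$ is preserved too, with $O(\alpha/\eps)$ examples.

\subsubsection{Verifying in Polynomial Time}

Delegation should save time as well as data. An improper hypothesis can be as long as the computation that produced it, so a fast verifier cannot read all of it. We therefore let the prover publish an encoded hypothesis, and let the verifier probe the prover's messages.

\begin{theorem}[See Theorem~\ref{thm:fast} for a formal statement]\label{thm:intro-fast}
In the setting of Theorem~\ref{thm:intro-main}, give the verifier random access to the prover's messages and to a public random string. Then there is a three-message protocol with the same error, number of examples and prover time, in which the verifier runs in time $\poly(n,\log T,1/\eps)$.
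\end{theorem}

Soundness holds against unbounded provers, and no cryptographic assumption is used.

\subsubsection{Verifying $\AC^0[p]$ Circuits}

The agnostic learner of \cite{CIKK17} for $\AC^0[p]$ loses a polylogarithmic factor, which the protocol of \cite{GJKRSS24} inherits. We give a learner that loses only a factor of $1+\gamma$, and apply our transformations to it.

\begin{theorem}[See Theorem~\ref{thm:ac0p} for a formal statement]\label{thm:intro-ac0p}
Let $p$ be prime, $\gamma\ge1/\polylog(n)$ and $\eps\ge1/\poly(n)$. Under every product distribution, $\AC^0[p]$ is PAC-verifiable with error $(1+\gamma)\opt+\eps$, using two messages, $O(1/\eps)$ random examples and quasi-polynomial time. In the model of Theorem~\ref{thm:intro-fast}, the verifier runs in polynomial time.
\end{theorem}

Taking $\gamma=\eps$ gives additive error $1/\polylog(n)$. This answers the question of \cite{GJKRSS24} about $\AC^0[2]$ in that range of accuracy.

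\subsection{Technical Overview}

\subsubsection{Proof Outline of Theorems~\ref{thm:intro-main} and~\ref{thm:intro-fast}}

Letting the prover answer the learner's queries runs into two obstacles. First, the verifier cannot steer an adaptive query onto an example that it holds. Second, with $O(1/\eps)$ examples it misses an $\eps$ fraction of lies. An agnostic learner tolerates corruptions that are fixed in advance, but these lies are chosen after the queries are seen.

\paragraph{Labeling a whole cube.}
We reverse the order. The verifier sends random Nisan--Wigderson maps $z\colon\Bits^m\to\Bits^n$, in which each output bit is a random function of $r=O(\log n)$ input bits. The prover returns the entire truth table of each $f\circ z$. An example is easy to hide in the image of $z$, so the tables must be nearly correct on average. Only then does the verifier run a learner for the \emph{lifted class} $\{c\circ z\}$ on these tables. The lies are now fixed in advance, and adaptivity is harmless.

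The error of this learner is a benchmark that is at most $\opt+O(\eps)$. The verifier accepts a hypothesis that matches the benchmark. The danger is that an improper learner may do better on $f\circ z$ than anyone can do on $f$, so that even the honest prover fails. We show that this does not happen if the learner makes at most $2^{0.8m}$ queries. Its prediction at a random position then rests on points that share few random bits with that position, and their labels can be tabulated.

\paragraph{Learning the lifted class.}
The function $c\circ z$ need not lie in $\cC$, so the given learner does not apply to it. We split the $m$ input bits into $r$ axes, and let each output bit of $z$ read one bit from each axis. Along any single axis, $c\circ z$ is then a projection of $c$.

Gheorghiu \cite{Ghe26} showed how to combine suitable \emph{non-adaptive} procedures for the axes into a learner for a product domain. We build such a procedure from an arbitrary adaptive learner. To predict at $x$, we run the adaptive algorithm on the cube of all blockwise mixtures of $x$ with a fixed random point $y$. By symmetry, the algorithm cannot tell which corner of this cube is $x$. With high probability, each of its queries therefore takes at least a third of its blocks from $y$. All such points can be queried in advance, and they form an exponentially small fraction of the axis.

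\paragraph{A fast verifier.}
The remaining work of the verifier is a computation on the prover's tables, which we check with a PCP of proximity. Such a proof only certifies that something \emph{close} to its input would pass. This is enough for the tables, since our analysis allows a few wrong labels. For the learner's coins, we reduce the error until a random string is far from every bad one.

\subsubsection{Proof Outline of Theorem~\ref{thm:intro-ac0p}}

We use a Reed--Muller decoder that outputs $1$ at a position if the position lies in the low-degree closure of the other positions labeled $1$. It corrects \emph{random} noise of rate almost $1/2$. It is also the discrete gradient of a $1$-Lipschitz rank function. As a result, its error, averaged over the rate of added noise, is a $(1+\gamma)$-Lipschitz function of the received word. This turns the guarantee for random noise into one for adversarial noise.

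\subsection{Related Work}

Hiding labeled examples among points labeled by the prover is used in \cite{GRSY21,GJKRSS24}. In \cite{GRSY21} it gives $O(1/\eps)$ labeled examples for every class of finite VC dimension, with a verifier that performs empirical risk minimisation. General transformations are known for statistical query algorithms \cite{MS23,NK26}. Bun, Desai and Ferreira Pinto \cite{BDF26} relate the verifier's sample complexity to identity testing. Chen, Kalai and Xi \cite{CKX26} give doubly-efficient proofs for adaptive oracle computations. They assume that the computation is robust to changing a small fraction of the oracle answers, and their verifier queries the oracle a number of times that grows with the depth of adaptivity.

Learning through the generator of \cite{NW94} is due to \cite{CIKK16,CIKK17}. Oliveira and Santhanam \cite{OS17} used this route to relate models of realisable learning for circuit classes. Lemma~\ref{lem:extract} uses the same lookup tables. It skips the hybrid argument and hardness amplification, which is why it preserves the error.

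Lemmas~\ref{lem:product} and~\ref{lem:predict} adapt the Cartesian grid and the repeated reconstruction of \cite{Ghe26}, who used them to learn DNFs and $\AC^0$. Lemma~\ref{lem:boost} is a boosting argument in the style of \cite{TTV09,Fel10,Ghe26}.

In Section~\ref{sec:ac0p}, the rank function is Smolensky's \cite{Smo93}. The passage from erasures to random errors follows \cite{SSV17}, and the erasure threshold is proved as in \cite{KKMPSU17}. Predicting with the differences of a Lipschitz potential goes back to Cover \cite{Cov65}.

\subsection{Future Directions}
\begin{itemize}
\item Is the factor $\log n$ in the exponent of Theorem~\ref{thm:intro-main} necessary for improper learners?
\item Can the public random string in Theorem~\ref{thm:intro-fast} be removed without a derandomisation assumption?
\item Can $\AC^0[p]$ be verified with error $\opt+1/n$ by a quasi-polynomial prover? Our running time is exponential in $1/\gamma^2$.
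\end{itemize}

\section{Preliminaries}

Throughout, $\cC$ is a nonempty class of Boolean functions on $n\ge2$ variables, and $\eps,\delta\in(0,1/2)$. For a distribution $\cD$, let $\dist_\cD(f,g)=\Pr_{x\sim\cD}[f(x)\ne g(x)]$ and $\opt_\cD(f,\cC)=\min_{c\in\cC}\dist_\cD(f,c)$. We omit $\cD$ when it is uniform.

\subsection{Agnostic Learners}

\begin{definition}\label{def:learner}
An \emph{$(\alpha,\eta)$-learner} for a class $\mathcal H$ is a randomised algorithm $A$ that, given membership queries to any Boolean function $g$, outputs a circuit $A^g$ with
\[
\E[\dist(A^g,g)]\le\alpha\cdot\opt(g,\mathcal H)+\eta .
\]
\end{definition}

A learner with additive error $\eta/4$ and confidence $2/3$ gives such a learner, by repeating it $O(\log(1/\eta))$ times and keeping the best hypothesis on a fresh sample. Learners are uniform algorithms. Parameters such as size and time bounds are given in binary, and time and query bounds hold on every run.

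We will use \emph{padding}. Let $\mathcal H$ be a class on $b\le n$ variables whose members lie in $\cC$ after dummy variables are added. Then an $(\alpha,\eta)$-learner for $\cC$ gives one for $\mathcal H$ with the same number of queries. We run it on the padded function, and fix the dummy inputs of its hypothesis at random.

\subsection{Interactive Proofs for Agnostic Learning}

\begin{definition}[\cite{GRSY21,GJKRSS24}]
The class $\cC$ is \emph{$(\alpha,\eps,\delta)$-PAC-verifiable} over $\cD$ if there are a verifier, with examples $(x,f(x))$ for $x\sim\cD$, and an honest prover, with membership queries to $f$, such that the following hold for every $f\colon\Bits^n\to\Bits$. Call $h$ \emph{good} if $\dist_\cD(h,f)\le\alpha\cdot\opt_\cD(f,\cC)+\eps$.
\begin{itemize}
\item \textbf{Completeness:} With the honest prover, the verifier accepts a good hypothesis with probability at least $1-\delta$.
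\item \textbf{Soundness:} With any prover, even an unbounded one that knows $f$, the verifier accepts a hypothesis that is not good with probability at most $\delta$.
\end{itemize}
Both parties may draw unlabeled points from $\cD$. The verifier's coins and samples are private.
\end{definition}

In the \emph{trivial protocol}, the prover sends the truth table of $f$ as the hypothesis, and the verifier checks it on $O(\log(1/\delta)/\eps)$ examples. We use it whenever our time bounds exceed $\poly(2^n)$.

\subsection{Projections}

\begin{definition}
A \emph{projection} is a map $\sigma$ between Boolean cubes in which every output bit depends on at most one input bit. Let $\cC[b]$ be the class of all $c\circ\sigma$, where $c\in\cC$ and $\sigma\colon\Bits^b\to\Bits^n$ is a projection. The class $\cC$ is \emph{projection-closed} if $\cC[n]\subseteq\cC$.
\end{definition}

A composition of projections is a projection. If $\cC$ is projection-closed and $b\le n$, then padding turns a learner for $\cC$ into a learner for $\cC[b]$.

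\begin{remark}\label{rem:lower}
A projection-closed class with a non-constant member contains the functions $0$ and $x_1$. Let $\eps\le1/6$, and let $\cD$ be a product distribution with $\Pr[x_1=1]=3\eps$. No hypothesis is good for both functions. Suppose that $f=x_1$ and the prover acts honestly for $f=0$. With probability $(1-3\eps)^q$, none of the verifier's $q$ examples separates the two cases. Completeness and soundness then give $(1-3\eps)^q\le2\delta$, so $q\ge\ln(1/2\delta)/(6\eps)$.
\end{remark}

\section{A General Transformation for PAC-Verification}\label{sec:general}

Fix $r=\lceil100\ln(2n)\rceil$. We make no attempt to optimise constants. Let $m=Br$, and split $[m]$ into $r$ \emph{axes} of $B$ positions each.

\begin{definition}[Liftings]
A \emph{lifting} $z\colon\Bits^m\to\Bits^n$ is specified by \emph{windows} $W_1,\dots,W_n\subseteq[m]$, each containing exactly one position of every axis, and \emph{tables} $z_1,\dots,z_n\colon\Bits^r\to\Bits$. It is given by
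\[
z(u)=\big(z_1(u|_{W_1}),\dots,z_n(u|_{W_n})\big).
\]
The \emph{lifted class} $\cC^{\uparrow m}$ consists of all $c\circ z$ with $c\in\cC$ and $z$ a lifting.

For a product distribution $\cD=\cD_1\times\dots\times\cD_n$, a \emph{random lifting} has uniformly random windows, and each entry of $z_j$ is drawn from $\cD_j$. All these choices are independent.
\end{definition}

A random lifting can be drawn from $2^r=\poly(n)$ unlabeled points, and $z(u)\sim\cD$ for every fixed $u$. Write $z[u\mapsto x]$ for the lifting obtained by overwriting $z_j(u|_{W_j})$ with $x_j$, for every $j$. It maps $u$ to $x$. Since $\cD$ is a product distribution, this operation just resamples $n$ independent entries, and we get the following.

\begin{fact}\label{fact:plant}
For every fixed $u$, if $z$ is a random lifting and $x\sim\cD$ is independent of it, then $z[u\mapsto x]$ is a random lifting.
\end{fact}

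The main result of this section needs no closure assumption.

\begin{theorem}\label{thm:general}
Let $\alpha\ge1$ and $\kappa=\eps/13$, and let $m$ be a multiple of $r$ with $2^{1-m/10}\le\kappa$. Suppose that $\cC^{\uparrow m}$ has an $(\alpha,\kappa)$-learner $A$ that makes at most $2^{0.8m}$ queries and runs in time $t\ge\max\{n,2^m\}$. Then $\cC$ is $(\alpha,\eps,\delta)$-PAC-verifiable over every product distribution $\cD$, with parameters
\[
\Params{O(\alpha\log(1/\delta)/\eps)}{2}{\poly(t,\alpha/\eps,\log(1/\delta))}{\poly(t,\alpha/\eps,\log(1/\delta))}.
\]
\end{theorem}

For $g\colon\Bits^m\to\Bits$, let $\Psi(g)=\E[\dist(A^g,g)]$, with the expectation over the coins of $A$. The \emph{benchmark} is $\overline\Psi=\E_z[\Psi(f\circ z)]$, where $z$ is a random lifting.

\subsection{Matching the Benchmark}

\begin{lemma}\label{lem:extract}
There is an algorithm that runs in time $\poly(t)$, makes non-adaptive queries to $f$, and outputs a circuit $h$ with $\E[\dist_\cD(h,f)]\le\overline\Psi+\kappa$.
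\end{lemma}

\begin{proof}
Draw a random lifting $z$, a uniform $u\in\Bits^m$, and coins for $A$. For $a\in\Bits^m$, let
\[
J(a)=\{j\in[n]: a|_{W_j}=u|_{W_j}\}.
\]
The point $z[u\mapsto x](a)$ depends on $x$ only through $x|_{J(a)}$. Call $a$ \emph{remote} if $|J(a)|<m$. For every remote $a$, query $f$ on all the values that this point can take, and store the answers. This takes at most $4^m$ non-adaptive queries.

On input $x$, the hypothesis $h$ simulates $A$, with the chosen coins, on the function $f\circ z[u\mapsto x]$. It answers remote queries from the stored values. If $A$ makes a query that is not remote, $h$ outputs $0$. Otherwise it outputs the value of $A$'s hypothesis at $u$. This is a circuit of size $\poly(t)$.

Let $x\sim\cD$ and $z'=z[u\mapsto x]$. By Fact~\ref{fact:plant}, $z'$ is a random lifting that is independent of $u$. Also $f(x)=(f\circ z')(u)$. Hence
\[
\Pr[h(x)\ne f(x)]\le\overline\Psi+\Pr[\text{the run of $A$ on $f\circ z'$ makes a query that is not remote}].
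\]
Condition on $z'$ and on the coins. The queries of this run are now fixed, and $u$ is still uniform. So each query fails to be remote with probability
\[
\beta(W)=\Pr_{w\in\Bits^m}\big[w\text{ is zero on at least $m$ of the windows }W_1,\dots,W_n\big].
\]

We bound the expectation of $\beta(W)$ over the windows. The binary entropy of $0.01$ is below $0.1$, so $w$ has fewer than $m/100$ ones with probability at most $2^{-0.9m}$. Fix any other $w$, and let $p_i$ be its fraction of zeros on axis $i$. By the AM--GM inequality, $w$ is zero on a random window with probability $\prod_ip_i\le0.99^r\le1/(2n)$. It is zero on at least $m$ windows with probability at most $\binom nm(2n)^{-m}\le2^{-m}$.

Thus $\E[\beta(W)]\le2\cdot2^{-0.9m}$. By a union bound over the $2^{0.8m}$ queries, some query is not remote with probability at most $2^{1-m/10}\le\kappa$.
\end{proof}

By Markov's inequality, a single run has error at most $\overline\Psi+3\kappa/2$ with probability at least $\kappa/4$. The honest prover makes $O(\log(1/\delta)/\kappa)$ runs, estimates all their errors to within $\kappa/4$, and keeps the best. With probability at least $1-\delta/2$, its hypothesis satisfies
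\begin{equation}\label{eq:honest}
\dist_\cD(h,f)\le\overline\Psi+2\kappa .
\end{equation}
Let $S=\poly(t)$ bound the description length of this circuit. We read every $S$-bit string as a circuit, treating malformed strings as the constant $0$.

\subsection{The Protocol}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $q=\lceil(\alpha/\kappa)\ln(2/\delta)\rceil$. Let $K$ be the least multiple of $q$ with
\begin{equation}\label{eq:K}
K\ge(\alpha/\kappa)^2\,(S+3+\ln(1/\delta)).
\end{equation}
Split $[K]$ into $q$ groups of equal size. We write $\avg_i$ for the average over $i\in[K]$.

\begin{mdframed}
\textbf{Protocol 1.}
\begin{enumerate}
\item The verifier draws random liftings $z^1,\dots,z^K$. For each group, it takes a fresh example $(x,f(x))$, picks a uniform index $i$ in the group and a uniform $u\in\Bits^m$, and replaces $z^i$ by $z^i[u\mapsto x]$. It sends the $K$ liftings, and keeps the pairs $(i,u)$ secret.
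\item The prover sends an $S$-bit circuit $h$ and truth tables $g_1,\dots,g_K\colon\Bits^m\to\Bits$. The honest prover computes $h$ as above and sets $g_i=f\circ z^i$.
\item The verifier rejects if $g_i(u)$ differs from the known label for some secret pair $(i,u)$.
\item The verifier runs $A$ on each $g_i$ with fresh coins, and computes $\widehat\Psi=\avg_i\dist(A^{g_i},g_i)$. It accepts $h$ if and only if
\begin{equation}\label{eq:test}
\avg_i\dist(h\circ z^i,g_i)\le\widehat\Psi+5\kappa .
\end{equation}
\end{enumerate}
\end{mdframed}

By Fact~\ref{fact:plant}, the liftings that are sent are independent random liftings, and they are independent of the secret pairs.

Let $\Delta=\avg_i\dist(g_i,f\circ z^i)$ be the fraction of false labels, and let $\Delta_1,\dots,\Delta_q$ be the fractions within the groups. Given both messages, Step 3 is passed with probability $\prod_j(1-\Delta_j)\le e^{-q\Delta}$. So for every prover,
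\begin{equation}\label{eq:spot}
\Pr[\Delta>\kappa/\alpha\text{ and Step 3 is passed}]\le\delta/2 .
\end{equation}

Let $c\in\cC$ attain $\opt=\opt_\cD(f,\cC)$. Consider the conditions
\begin{align}
\big|\avg_i\Psi(f\circ z^i)-\overline\Psi\big|&\le\kappa,\tag{C1}\\
\big|\avg_i\dist(c\circ z^i,f\circ z^i)-\opt\big|&\le\kappa/\alpha,\tag{C2}\\
\big|\avg_i\dist(h\circ z^i,f\circ z^i)-\dist_\cD(h,f)\big|&\le\kappa,\tag{C3}\\
\big|\widehat\Psi-\avg_i\Psi(g_i)\big|&\le\kappa.\tag{C4}
\end{align}
Each compares an average of $K$ independent variables in $[0,1]$ with its mean. For (C3) this is so for each fixed $h$, and for (C4) it is so after conditioning on the messages. By Hoeffding's inequality and a union bound over the $2^S$ circuits, all four hold except with probability
\[
(2^S+3)\cdot2e^{-2K\kappa^2/\alpha^2}\le\delta/4 .
\]
Assume that they hold.

\paragraph{Completeness:}
Suppose that $\Delta=0$ and that \eqref{eq:honest} holds. By (C3), the left side of \eqref{eq:test} is at most $\overline\Psi+3\kappa$. By (C1) and (C4), $\overline\Psi\le\widehat\Psi+2\kappa$. So the verifier accepts, and the next paragraph shows that $h$ is good. The failure probability is at most $\delta/2+\delta/4$.

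\paragraph{Soundness:}
Suppose that $\Delta\le2\kappa/\alpha$ and that \eqref{eq:test} holds. (The factor $2$ is slack for Section~\ref{sec:fast}.) The guarantee of $A$ applies to every function, and in particular to the prover's tables. Since $c\circ z^i\in\cC^{\uparrow m}$, (C2) gives
\[
\avg_i\Psi(g_i)\le\alpha\avg_i\dist(g_i,c\circ z^i)+\kappa\le\alpha(\opt+\kappa/\alpha+\Delta)+\kappa\le\alpha\cdot\opt+4\kappa .
\]
By (C4) and \eqref{eq:test}, $\avg_i\dist(h\circ z^i,g_i)\le\alpha\cdot\opt+10\kappa$. Then (C3) gives
\[
\dist_\cD(h,f)\le\alpha\cdot\opt+10\kappa+\Delta+\kappa\le\alpha\cdot\opt+\eps .
\]
Together with \eqref{eq:spot}, this bounds the soundness error by $\delta/2+\delta/4$.

\paragraph{Parameters:}
The verifier uses $q$ labeled examples. Every step takes time $\poly(t,K)$.
\end{proof}

\begin{corollary}\label{cor:juntas}
Let $\cC'$ contain all functions $c(\phi_1(x),\dots,\phi_n(x))$, where $c\in\cC$ and each $\phi_j\colon\Bits^n\to\Bits$ is an $r$-junta. Suppose that $\cC'$ has an $(\alpha,\eps/13)$-learner that runs in time $T\ge\max\{n,13/\eps\}$. Then the conclusion of Theorem~\ref{thm:general} holds for $\cC$ with $t=\poly(T)$.
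\end{corollary}

\begin{proof}
Let $m$ be the least multiple of $r$ with $m\ge10\log_2(2T)$. Then $2^m=\poly(T)$, $T\le2^{0.8m}$ and $2^{1-m/10}\le\kappa$. If $m\le n$, padding gives the required learner for $\cC^{\uparrow m}$. If $m>n$, use the trivial protocol.
\end{proof}

\section{PAC-Verification for Projection-Closed Classes}\label{sec:projection}

We now learn the lifted class using only a learner for $\cC$. Let $\kappa=\eps/13$. Let $\mu$ be the largest power of $1/2$ with $3\mu\le\kappa$, and let $\eta$ be the largest power of $1/2$ with $11r\eta\le\mu^3$. Thus $\eta=\Theta(\eps^3/\log n)$.

\begin{theorem}[Formal version of Theorem~\ref{thm:intro-main}]\label{thm:main}
Let $\cC$ be projection-closed, and suppose that it has a $(1,\eta)$-learner that runs in time $T\ge\max\{n,1/\eta\}$. Then $\cC$ is $(1,\eps,\delta)$-PAC-verifiable over every product distribution, with parameters
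\[
\Params{O(\log(1/\delta)/\eps)}{2}{T^{O(\log n)}\cdot\polylog(1/\delta)}{T^{O(\log n)}\cdot\polylog(1/\delta)}.
\]
\end{theorem}

Set
\[
b=\lceil18\ln(17T^5)\rceil,\qquad B=12b,\qquad m=Br .
\]
If $b>n$, then $2^n\le\poly(T)$ and the trivial protocol suffices. So assume that $b\le n$. By padding, we have a $(1,\eta)$-learner $L$ for $\cC[b]$ that makes at most $T$ queries.

In this section Boolean functions take values in $\{-1,1\}$. We write $\ip{g,v}=\E_x[g(x)v(x)]$ for uniform $x$, and $\|g\|^2=\ip{g,g}$. For Boolean $g$ and $v$, $\dist(g,v)=(1-\ip{g,v})/2$. Let $\clip$ be truncation to $[-1,1]$, and define
\[
\psi(s)=\begin{cases}|s|&\text{if }|s|\ge\mu,\\ (s^2+\mu^2)/(2\mu)&\text{if }|s|<\mu,\end{cases}
\qquad\qquad\Phi(v)=\E_x[\psi(v(x))].
\]
The function $\psi$ is convex and has its minimum at $0$. Its derivative $\psi'(s)=\clip(s/\mu)$ is $(1/\mu)$-Lipschitz and satisfies $s\psi'(s)\ge|s|-\mu$.

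\begin{definition}
A \emph{$\zeta$-reconstructor} for a class $\mathcal H$ is a randomised algorithm that, given queries to any $[-1,1]$-valued function $g$, outputs a $[-1,1]$-valued function $v$ on the same domain such that
\[
\E\ip{c,v}\ge\ip{c,g}-\zeta\quad\text{for every }c\in\mathcal H,\qquad\text{and}\qquad\E[\Phi(v)]\le\Phi(g)+\zeta .
\]
It is \emph{non-adaptive} if its set of queries depends only on its coins.
\end{definition}

All the function values that arise below are dyadic rationals with $\poly(T)$ bits.

\subsection{From Learners to Reconstructors}

\begin{lemma}\label{lem:boost}
The class $\cC[b]$ has a $10\eta$-reconstructor that makes at most $17T^4$ adaptive queries and runs in time $\poly(T)$.
\end{lemma}

\begin{proof}
We first extend $L$ to functions $e\colon\Bits^b\to[-1,1]$. Round each value $e(a)$ independently to a sign $\hat e(a)$ of mean $e(a)$, doing so when $a$ is first queried. Let $h=L^{\hat e}$. For every $c\in\cC[b]$ we have $\E\ip{h,\hat e}\ge\ip{c,e}-2\eta$. Given the run of $L$, each unqueried $\hat e(a)$ still has mean $e(a)$. Hence $\E\ip{h,\hat e-e}\le2T/2^b\le2\eta$, and
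\begin{equation}\label{eq:weak}
\E\ip{h,e}\ge\ip{c,e}-4\eta .
\end{equation}

The reconstructor starts from $v_0=0$ and does the following for $k=0,\dots,\eta^{-2}-1$.
\begin{enumerate}
\item Apply the above to $e=(g-v_k)/2$, and call the result $h_k$.
\item Draw $16/\eta^2$ uniform points. Let $w_k$ be whichever of $h_k$ and $-\psi'(v_k)$ has the larger empirical correlation with $g-v_k$ on these points.
\item Set $v_{k+1}=\clip(v_k+\eta w_k)$.
\end{enumerate}
It outputs $v=v_k$ for a uniformly random $k$ in this range. It makes at most $\eta^{-2}(T+16\eta^{-2})\le17T^4$ queries.

Clipping does not increase the distance to $g$, so
\[
\|g-v_{k+1}\|^2\le\|g-v_k\|^2-2\eta\ip{w_k,g-v_k}+\eta^2 .
\]
Summing over $k$ and using $\|g\|\le1$ gives $\E\ip{w_k,g-v_k}\le\eta$ for a random $k$.

Step 2 estimates the difference of the two correlations by averaging $16/\eta^2$ independent values in $[-4,4]$. The expected absolute error is at most $\eta$, and a wrong choice loses at most the absolute error. Therefore
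\[
\E\ip{h_k,g-v_k}\le2\eta\qquad\text{and}\qquad\E\ip{\psi'(v_k),v_k-g}\le2\eta .
\]
The first inequality and \eqref{eq:weak} give $\E\ip{c,g-v}\le10\eta$. By convexity, $\Phi(v)-\Phi(g)\le\ip{\psi'(v),v-g}$. So the second inequality gives $\E[\Phi(v)]\le\Phi(g)+2\eta$.
\end{proof}

\subsection{Removing Adaptivity}

\begin{lemma}\label{lem:nonadaptive}
The class $\cC[B]$ has a non-adaptive $11\eta$-reconstructor that makes at most $2^{3B/4}$ queries and runs in time $2^{O(B)}$.
\end{lemma}

\begin{proof}
View a point of $\Bits^B$ as $b$ blocks of $12$ bits. Draw uniform $y\in\Bits^B$ and $u\in\Bits^b$, and draw coins for the reconstructor $R$ of Lemma~\ref{lem:boost}. Query $g$ on every point that agrees with $y$ on at least $b/3$ blocks. There are at most $2^b\cdot2^{12\cdot2b/3}=2^{3B/4}$ such points.

For $x\in\Bits^B$, define $\sigma_x\colon\Bits^b\to\Bits^B$ block by block:
\[
\sigma_x(a)_i=\begin{cases}x_i&\text{if }a_i=u_i,\\ y_i&\text{if }a_i\ne u_i.\end{cases}
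\]
This is a projection, and $\sigma_x(u)=x$. To compute $v(x)$, run $R$ on $g\circ\sigma_x$ with the chosen coins. A query $a$ at Hamming distance at least $b/3$ from $u$ can be answered from the stored values. If $R$ makes any other query, abort and set $v(x)=0$. Otherwise let $v(x)$ be the value at $u$ of the function that $R$ outputs.

For the analysis, let $x$ be uniform. Whatever $u$ is, the two values that block $i$ of $\sigma_x$ takes, at $a_i=0$ and at $a_i=1$, are uniform and independent, also across blocks. So the map $\sigma=\sigma_x$ is independent of $u$. Let $\tilde v$ be the output of $R$ on $g\circ\sigma$ when the run is never aborted. For $c\in\cC[B]$ we have $c\circ\sigma\in\cC[b]$, and hence
\begin{align*}
\E[c(x)\tilde v(u)]&=\E\ip{c\circ\sigma,\tilde v}\ge\E\ip{c\circ\sigma,g\circ\sigma}-10\eta=\ip{c,g}-10\eta,\\
\E[\psi(\tilde v(u))]&=\E[\Phi(\tilde v)]\le\E[\Phi(g\circ\sigma)]+10\eta=\Phi(g)+10\eta .
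\end{align*}
The queries of this run are independent of $u$. By Hoeffding's inequality and a union bound, one of them is at distance less than $b/3$ from $u$ with probability at most $17T^4e^{-b/18}\le1/T\le\eta$. Outside this event, $v(x)=\tilde v(u)$. Within it, replacing $\tilde v(u)$ by $0$ lowers $c(x)\tilde v(u)$ by at most $1$, and does not increase $\psi$.
\end{proof}

\subsection{Learning the Lifted Class}

The next two lemmas follow the method of \cite{Ghe26}.

\begin{lemma}\label{lem:product}
The class $\cC^{\uparrow m}$ has a non-adaptive $\mu^3$-reconstructor that makes at most $2^{3m/4}$ queries and runs in time $2^{O(m)}$.
\end{lemma}

\begin{proof}
Write $\Bits^m=(\Bits^B)^r$, with one factor for each axis. A \emph{line in direction $i$} is obtained by fixing all factors except the $i$th. Every window meets axis $i$ once, so a lifting restricts to a projection on each line. Hence every $c\in\cC^{\uparrow m}$ restricts to a member of $\cC[B]$ on each line.

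For each $i\in[r]$, independently fix coins for Lemma~\ref{lem:nonadaptive}, and let $Y_i\subseteq\Bits^B$ be the resulting set of queries. Let $G_0=g$. Obtain $G_i$ by applying the $i$th reconstructor to every line of $G_{i-1}$ in direction $i$, with the same coins for all these lines. The output is $G_r$.

The $i$th coins are independent of $G_{i-1}$. Averaging the guarantee over the lines gives
\[
\E\ip{c,G_i}\ge\E\ip{c,G_{i-1}}-11\eta\qquad\text{and}\qquad\E[\Phi(G_i)]\le\E[\Phi(G_{i-1})]+11\eta .
\]
The total loss is $11r\eta\le\mu^3$.

By induction, $G_i(u_1,\dots,u_r)$ depends only on the values of $g$ on $Y_1\times\dots\times Y_i\times\{(u_{i+1},\dots,u_r)\}$. So it suffices to query $Y_1\times\dots\times Y_r$, set the other values of $g$ to $0$, and compute the $r$ tables in turn.
\end{proof}

\begin{lemma}\label{lem:predict}
The class $\cC^{\uparrow m}$ has a $(1,3\mu)$-learner that makes at most $\mu^{-3}2^{3m/4}$ queries and runs in time $2^{O(m)}$.
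\end{lemma}

\begin{proof}
Let $g\colon\Bits^m\to\{-1,1\}$ be the input, and let $M=\mu^{-3}$. Start from $V_0=0$. For $k=0,\dots,M-1$, obtain $V_{k+1}$ by applying Lemma~\ref{lem:product}, with fresh coins, to
\[
V_k+\mu^2(g-V_k).
\]
This function takes values in $[-1,1]$. The table of $V_k$ is known, so each step makes at most $2^{3m/4}$ queries to $g$. Finally, pick a uniform $k\in\{0,\dots,M-1\}$, and output a truth table $h$ in which $h(u)$ is a random sign of mean $\psi'(V_k(u))$.

Fix $c\in\cC^{\uparrow m}$. The first guarantee of the reconstructor gives
\[
\E\ip{c,V_{k+1}}\ge\E\ip{c,V_k}+\mu^2\,\E\ip{c,g-V_k}-\mu^3 .
\]
Sum over $k$ and use $\ip{c,V_M}\le1$. For a random $k$, this yields
\begin{equation}\label{eq:corr}
\E\ip{c,V_k}\ge\ip{c,g}-2\mu .
\end{equation}

Since $\psi'$ is $(1/\mu)$-Lipschitz and $|g-V_k|\le2$, the second guarantee gives
\[
\E[\Phi(V_{k+1})]\le\E[\Phi(V_k)]+\mu^2\,\E\ip{\psi'(V_k),g-V_k}+2\mu^3+\mu^3 .
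\]
Sum over $k$ and use $\Phi(V_M)\ge\Phi(V_0)$. For a random $k$, this yields $\E\ip{\psi'(V_k),g-V_k}\ge-3\mu$.

Pointwise, $V_k\,\psi'(V_k)\ge|V_k|-\mu\ge c\,V_k-\mu$. Together with \eqref{eq:corr}, we obtain
\[
\E\ip{h,g}=\E\ip{\psi'(V_k),g}\ge\E\ip{c,V_k}-4\mu\ge\ip{c,g}-6\mu .
\]
That is, $\E[\dist(h,g)]\le\dist(c,g)+3\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\mu^{-3}\le T\le2^b\le2^{m/20}$. So the learner of Lemma~\ref{lem:predict} makes at most $2^{0.8m}$ queries, and $2^{1-m/10}\le2/T^2\le\kappa$. Since $3\mu\le\kappa$, Theorem~\ref{thm:general} applies with $\alpha=1$ and $t=2^{O(m)}=T^{O(\log n)}$.
\end{proof}

\begin{corollary}\label{cor:equiv}
Let $\{\cC_n\}$ be a family of projection-closed classes. Consider the following tasks, with error $\opt+\eps$ and failure probability $1/10$.
\begin{enumerate}
\item Agnostic learning with adaptive queries under the uniform distribution.
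\item PAC-verification under the uniform distribution, with any number of messages and with membership queries for both parties.
\item PAC-verification under every product distribution, with two messages and $O(1/\eps)$ random examples.
\end{enumerate}
If one of them can be done in quasi-polynomial time for every inverse-polynomial $\eps$, then so can the others. The same holds for inverse-polylogarithmic $\eps$.
\end{corollary}

\begin{proof}
Both ranges of $\eps$ are closed under $\eps\mapsto\Theta(\eps^3/\log n)$, so Theorem~\ref{thm:main} gives (3) from (1). A protocol for (3) is a protocol for (2). Simulating the verifier together with the honest prover gives (1) from (2).
\end{proof}

\section{Verifying in Polynomial Time}\label{sec:fast}

In a \emph{random-access protocol}, a uniformly random string $\omega$ is drawn before the interaction and is visible to the prover. The verifier may read any bit of $\omega$ or of the prover's messages by specifying its address. The hypothesis is a fixed function of the prover's first message, computable in time polynomial in the length of that message. The verifier only decides whether to accept it. Completeness and soundness are as before.

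\begin{theorem}[Formal version of Theorem~\ref{thm:intro-fast}]\label{thm:fast}
Under the hypotheses of Theorem~\ref{thm:general}, $\cC$ is $(\alpha,\eps,\delta)$-PAC-verifiable over every product distribution by a random-access protocol with parameters
\[
\Params{O(\alpha\log(1/\delta)/\eps)}{3}{\poly(n,\log t,\alpha/\eps,\log(1/\delta))}{\poly(t,\alpha/\eps,\log(1/\delta))}.
\]
In particular, in the settings of Theorem~\ref{thm:main} (with $\alpha=1$) and Corollary~\ref{cor:juntas}, the verifier runs in time $\poly(n,\log T,\alpha/\eps,\log(1/\delta))$.
\end{theorem}

We use three standard tools. The first is a binary code $(\mathsf{Enc},\mathsf{Dec})$, with polynomial-time encoding and decoding, that corrects a constant fraction $\theta_0$ of errors. The other two are as follows.

\begin{fact}[Expander sampling \cite{Gil98}]\label{fact:sampler}
There are constants $c_0,C_0>0$ and a polynomial-time map with the following property. For all $k\ge t$, it turns a uniform string of at most $C_0k$ bits into $k$ points of $\Bits^t$. For any function $\Bits^t\to[0,1]$ and any $\kappa>0$, the average over these points differs from the mean by more than $\kappa$ with probability at most $C_0e^{-c_0\kappa^2k}$.
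\end{fact}

\begin{fact}[PCPs of proximity \cite{BFLS91,BGHSV05}]\label{fact:pcpp}
Let $\mathcal L$ be a polynomial-time decidable set of tuples $(w;y_1,y_2,y_3)$. There is a verifier that is given $w$, the lengths $|y_i|$ and parameters $\theta,\delta>0$, and has random access to $y_1,y_2,y_3$ and to a proof. It runs in time $\poly(|w|,\log\sum_i|y_i|,1/\theta,\log(1/\delta))$ and satisfies the following.
\begin{itemize}
\item Every member of $\mathcal L$ has a polynomial-time computable proof that is always accepted.
\item Suppose that there is no $(w;y'_1,y'_2,y'_3)\in\mathcal L$ in which each $y'_i$ has the length of $y_i$ and is within relative distance $\theta$ of it. Then every proof is accepted with probability at most $\delta$.
\end{itemize}
\end{fact}

This form of Fact~\ref{fact:pcpp} follows from the version with one input and constant proximity. The proof includes low-degree encodings of the $y_i$, of equal length, and certifies that these are close to encodings of a member of $\mathcal L$. The verifier then compares each $y_i$ with locally decoded values at $O(\log(1/\delta)/\theta)$ random positions.

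\begin{proof}[Proof of Theorem~\ref{thm:fast}]
We keep the notation of Section~\ref{sec:general}, and first fix the coins of $A$. It uses at most $t$ of them. Let $\omega$ be the seed in Fact~\ref{fact:sampler}, and let $\Psi_\omega(g)$ be the average of $\dist(A^g,g)$ over the $k$ coin strings obtained from $\omega$. Call $\omega$ \emph{bad} if $|\Psi_\omega(g)-\Psi(g)|>\kappa$ for some $g\colon\Bits^m\to\Bits$. There are at most $2^t$ functions $g$, so the fraction of bad strings is at most $2^tC_0e^{-c_0\kappa^2k}$.

The binary entropy function satisfies $H(\theta)\le2\sqrt\theta$. So we can choose $\theta\le\min\{\theta_0,\kappa/\alpha\}$, with $1/\theta=\poly(\alpha/\eps)$, such that $C_0H(\theta)\le c_0\kappa^2/2$. A Hamming ball of relative radius $\theta$ contains at most $2^{C_0H(\theta)k}$ strings. For a suitable $k=O((t+\log(1/\delta))/\kappa^2)$, it follows that
\begin{equation}\label{eq:coins}
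\Pr[\omega\text{ is within relative distance $\theta$ of a bad string}]\le2^tC_0e^{-c_0\kappa^2k/2}\le\delta/8 .
\end{equation}

Let $q$ be as before, and define $K$ by \eqref{eq:K} with $S$ replaced by $0$. Thus $K=\poly(\alpha/\eps,\log(1/\delta))$. Let $w$ consist of the parameters and the $K$ liftings. Let $\mathcal L$ be the set of tuples
\[
\big(w;\ \mathsf{Enc}(h),\ (g_1,\dots,g_K),\ \omega\big)
\]
for which \eqref{eq:test} holds with $\widehat\Psi=\avg_i\Psi_\omega(g_i)$. Since $|\omega|$ may be padded to be at least $t$, membership is decidable in polynomial time.

\begin{mdframed}
\textbf{Protocol 2.}
\begin{enumerate}
\item The prover sends a string $y$ of the length of an encoded $S$-bit circuit. The hypothesis is $h=\mathsf{Dec}(y)$. The honest prover sends the encoding of its circuit from Protocol 1.
\item The verifier sends $K$ liftings, as in Step 1 of Protocol 1.
\item The prover sends tables $g_1,\dots,g_K$ and a proof of proximity for $\mathcal L$.
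\item The verifier makes the $q$ checks in Step 3 of Protocol 1. It then runs the verifier of Fact~\ref{fact:pcpp} on $(w;y,(g_i)_i,\omega)$, with proximity $\theta$ and error $\delta/8$. It accepts if all these checks pass.
\end{enumerate}
\end{mdframed}

The hypothesis $h$ is fixed before the liftings are drawn, so (C3) needs no union bound over circuits. Hence (C1)--(C3) hold except with probability $\delta/4$.

\paragraph{Completeness:}
If $\omega$ is not bad, then (C4) holds. If (C1)--(C3) and \eqref{eq:honest} also hold, the analysis of Protocol 1 shows that \eqref{eq:test} is satisfied and that $h$ is good. The proof of proximity is then accepted. The failure probability is at most $\delta/8+\delta/4+\delta/2$.

\paragraph{Soundness:}
Exclude the events in \eqref{eq:spot} and \eqref{eq:coins}, the failure of (C1)--(C3), and the failure of the proof of proximity. Their total probability is at most $\delta/2+\delta/8+\delta/4+\delta/8=\delta$.

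If the verifier accepts, there is a tuple $(w;\mathsf{Enc}(h'),(g'_i)_i,\omega')\in\mathcal L$ whose three parts are within distance $\theta$ of $y$, $(g_i)_i$ and $\omega$. Since $\theta\le\theta_0$, we have $h'=h$. The string $\omega'$ is not bad, so (C4) holds for the tables $g'_i$. Their fraction of false labels is at most $\kappa/\alpha+\theta\le2\kappa/\alpha$. The soundness analysis of Protocol 1, applied to the $g'_i$, shows that $h$ is good.

\paragraph{Parameters:}
A lifting is described by $\poly(n,\log m)$ bits, and $m\le\log_2t$. So $|w|$, and with it the verifier's time, is $\poly(n,\log t,\alpha/\eps,\log(1/\delta))$.

In the cases where Theorem~\ref{thm:main} and Corollary~\ref{cor:juntas} use the trivial protocol, its verifier already reads only $O(\log(1/\delta)/\eps)$ bits of the truth table.
\end{proof}

\section{PAC-Verification for $\AC^0[p]$}\label{sec:ac0p}

Fix a prime $p$ and a depth $d$. Implied constants may depend on both. Boolean values are again $0$ and $1$.

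\begin{theorem}[Formal version of Theorem~\ref{thm:intro-ac0p}]\label{thm:ac0p}
For $s\ge n$ and $\gamma\in(0,1]$, the class of $\AC^0[p]$ circuits of size $s$ and depth $d$ is $(1+\gamma,\eps,\delta)$-PAC-verifiable over every product distribution, with parameters
\[
\Params{O(\log(1/\delta)/\eps)}{2}{\tau}{\tau},
\]
where $\tau=\exp\big(O(\log^{2d}(s/\eps)\cdot\log^3n/\gamma^2)\big)\cdot\polylog(1/\delta)$. There is also a three-message random-access protocol, with the same bounds on examples and prover time, whose verifier runs in time $\poly(n,\log s,1/\gamma,1/\eps,\log(1/\delta))$.
\end{theorem}

Let $\cP_\ell$ be the class of functions $\Bits^n\to\Bits$ that are computed by polynomials of degree at most $\ell$ over $\F_p$. Theorem~\ref{thm:ac0p} will follow from a learner for this class.

\begin{theorem}\label{thm:polys}
For all $\ell\ge1$ and $\gamma,\eta\in(0,1]$, the class $\cP_\ell$ has a $(1+\gamma,\eta)$-learner that runs in time $n^{O(\ell^2/\gamma^2)}\cdot(1/\eta)^{O(1/\gamma)}$.
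\end{theorem}

\subsection{A Decoder for Random Noise}

Let $Q$ be the least power of $p$ with $Q\ge n$. Let $X=\F_Q^k$ and $N=Q^k$, with $k$ to be chosen below. Let $\RM_\nu$ be the space of functions $X\to\F_Q$ of total degree at most $\nu$, and let $R_\nu=\dim(\RM_\nu)/N$.

For $Z\subseteq X$, let $\rk_\nu(Z)$ be the dimension of the restriction of $\RM_\nu$ to $Z$. The \emph{closure} $\cl_\nu(Z)$ is the set of points at which every member of $\RM_\nu$ that vanishes on $Z$ also vanishes. Adding a point to $Z$ raises the rank by $1$ if the point is outside the closure, and by $0$ otherwise.

Let $\vartheta_\nu(\rho)=\Pr[0\in\cl_\nu(Z)]$, where $Z$ contains each point of $X\setminus\{0\}$ independently with probability $\rho$. By translation invariance, any other point can play the role of $0$.

\begin{fact}[Friedgut and Kalai \cite{FK96}]\label{fact:fk}
There is a constant $c_1$ with the following property. Let a monotone event on $N-1$ bits be invariant under a transitive group of permutations of the bits. Let $0<\beta<1/2$ and $w=c_1\log(1/2\beta)/\log(N-1)$. If the event has probability greater than $\beta$ at bias $\rho\le1-w$, then it has probability greater than $1-\beta$ at bias $\rho+w$.
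\end{fact}

\begin{claim}[Following \cite{KKMPSU17}]\label{clm:threshold}
If $\rho<R_\nu-w-\beta$, then $\vartheta_\nu(\rho)\le\beta$. If $\rho>R_\nu+w+\beta$, then $\vartheta_\nu(\rho)>1-\beta$.
\end{claim}

\begin{proof}
The derivative in $\rho$ of the expected rank of a $\rho$-random subset of $X$ is $N(1-\vartheta_\nu(\rho))$. Hence $\int_0^1(1-\vartheta_\nu)=R_\nu$. The event $0\in\cl_\nu(Z)$ is monotone and invariant under $\mathrm{GL}_k(\F_Q)$, which is transitive on $X\setminus\{0\}$. So Fact~\ref{fact:fk} applies.

If $\vartheta_\nu(\rho)>\beta$, then $\vartheta_\nu>1-\beta$ from $\rho+w$ onwards, and so $R_\nu\le\rho+w+\beta$. If $\vartheta_\nu(\rho)\le1-\beta$ and $\rho\ge w$, then $\vartheta_\nu\le\beta$ up to $\rho-w$, and so $R_\nu\ge(\rho-w)(1-\beta)\ge\rho-w-\beta$.
\end{proof}

We now set the parameters. Let $\beta=\min\{\eta/2,\gamma/25\}$. Let $k$ be the least integer with $k\ge(100\ell/\gamma)^2$ and $w\le\gamma/25$. Then $N\le n^{O(\ell^2/\gamma^2)}(1/\eta)^{O(1/\gamma)}$. Put
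\[
\nu=\lfloor k(Q-1)/2\rfloor,\qquad\ell'=\ell(Q-1),\qquad\rho_0=\frac1{2+\gamma}\le\frac12-\frac\gamma6 .
\]

The rate $R_j$ is the probability that a sum of $k$ independent uniform elements of $\{0,\dots,Q-1\}$ is at most $j$. Each term has variance at least $(Q-1)^2/12$ and lies within $(Q-1)/2$ of its mean. The Berry--Esseen theorem therefore gives
\begin{equation}\label{eq:rates}
\Big|R_{\nu\pm\ell'}-\frac12\Big|\le\frac{\sqrt3+0.4\sqrt{12}\,(\ell+1/2)}{\sqrt k}\le\frac{4\ell}{\sqrt k}\le\frac\gamma{25}.
\end{equation}

For $y\colon X\to\Bits$ and $u\in X$, define the decoder by
\[
\pi_u(y)=1\quad\Longleftrightarrow\quad u\in\cl_\nu\big(\{v\ne u:y(v)=1\}\big).
\]
It does not read $y(u)$, and it is computed by Gaussian elimination. Let $g^\rho$ be obtained from $g\colon X\to\Bits$ by flipping each value independently with probability $\rho$. Let $e_g(\rho)=\Pr[\pi_u(g^\rho)\ne g(u)]$, where $u$ is uniform.

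\begin{lemma}\label{lem:random}
If $c\in\RM_{\ell'}$ is Boolean-valued and $\rho\le\rho_0$, then $e_c(\rho)\le\beta$.
\end{lemma}

\begin{proof}
Fix $u$. Let $F\subseteq X\setminus\{u\}$ be the set of flipped positions other than $u$, and let $Z=\{v\ne u:c^\rho(v)=1\}$. By \eqref{eq:rates}, $\rho<R_{\nu-\ell'}-w-\beta$ and $1-\rho>R_{\nu+\ell'}+w+\beta$. So Claim~\ref{clm:threshold} applies in both cases below.

Suppose that $c(u)=0$. If $u\notin\cl_{\nu-\ell'}(F)$, take $P\in\RM_{\nu-\ell'}$ that vanishes on $F$ but not at $u$. Then $(1-c)P\in\RM_\nu$ vanishes on $Z$ but not at $u$, and the decoder outputs $0$. So it errs with probability at most $\vartheta_{\nu-\ell'}(\rho)\le\beta$.

Suppose that $c(u)=1$. If the decoder outputs $0$, take $P\in\RM_\nu$ that vanishes on $Z$ but not at $u$. Then $cP\in\RM_{\nu+\ell'}$ vanishes on $X\setminus(F\cup\{u\})$ but not at $u$. This has probability at most $1-\vartheta_{\nu+\ell'}(1-\rho)\le\beta$.
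\end{proof}

\subsection{From Random Noise to Adversarial Noise}

Let $\Lambda(g)=\rho_0^{-1}\int_0^{\rho_0}e_g(\rho)\,d\rho$ be the error of the decoder when the noise rate is itself random.

\begin{lemma}\label{lem:lipschitz}
For all $g,g'\colon X\to\Bits$, we have $|\Lambda(g)-\Lambda(g')|\le(1+\gamma)\dist(g,g')$.
\end{lemma}

\begin{proof}
Let $\Gamma(y)=2\,\rk_\nu(y^{-1}(1))-|y^{-1}(1)|$. Changing $y(u)$ from $0$ to $1$ changes $\Gamma$ by $1-2\pi_u(y)$. In particular, $\Gamma$ is $1$-Lipschitz in Hamming distance. Moreover, changing $y(u)$ from $g(u)$ to $1-g(u)$ raises $\Gamma$ by $1$ if $\pi_u(y)=g(u)$, and lowers it by $1$ otherwise.

Put $F_g(\rho)=\E[\Gamma(g^\rho)]/N$. Differentiating in the flip probability of each position gives $F_g'(\rho)=1-2e_g(\rho)$. Hence
\[
\Lambda(g)=\frac12-\frac{F_g(\rho_0)-F_g(0)}{2\rho_0}.
\]
We can couple $g^\rho$ and $g'^\rho$ so that they agree wherever $g$ and $g'$ do, and differ with probability $1-2\rho$ at each other position. So $|F_g(\rho)-F_{g'}(\rho)|\le(1-2\rho)\dist(g,g')$ for $\rho\le1/2$. Using this at $\rho=0$ and at $\rho=\rho_0$,
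\[
|\Lambda(g)-\Lambda(g')|\le\frac{1+(1-2\rho_0)}{2\rho_0}\,\dist(g,g')=(1+\gamma)\dist(g,g').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polys}]
Identify $X$ with the univariate polynomials of degree less than $k$ over $\F_Q$, and fix distinct $a_1,\dots,a_n\in\F_Q$. For uniformly random tables $\xi_1,\dots,\xi_n\colon\F_Q\to\Bits$, define
\[
\xi(v)=\big(\xi_1(v(a_1)),\dots,\xi_n(v(a_n))\big)\in\Bits^n .
\]
Each $\xi_j$ is a polynomial of degree at most $Q-1$, and $v(a_j)$ is linear in $v$. So $c\circ\xi\in\RM_{\ell'}$ for every $c\in\cP_\ell$. Each $\xi(v)$ is uniform, so Lemmas~\ref{lem:random} and~\ref{lem:lipschitz} give
\begin{equation}\label{eq:lambda}
\E_\xi[\Lambda(f\circ\xi)]\le(1+\gamma)\opt(f,\cP_\ell)+\beta .
\end{equation}

The learner draws $\xi$, a uniform $\rho\in[0,\rho_0]$, and a noise pattern $\chi\colon X\to\Bits$ of rate $\rho$. Let $\xi^x$ be $\xi$ with each $\xi_j(0)$ replaced by $x_j$. The hypothesis is
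\[
h(x)=\pi_0\big((f\circ\xi^x)\oplus\chi\big).
\]
A nonzero $v$ has fewer than $k$ roots, so $\xi^x(v)$ depends on fewer than $k$ bits of $x$. The decoder $\pi_0$ reads only nonzero positions. So $N2^k\le N^2$ queries tabulate all the values that it needs, and $h$ is a circuit of size $\poly(N)$.

For uniform $x$, the tables $\xi^x$ are uniform and $\xi^x(0)=x$. So $\E[\dist(h,f)]$ is the probability that the decoder errs at position $0$ on the noisy version of $f\circ\xi$. The map $v\mapsto\xi(v+u)$ has the same distribution as $\xi$, and $\RM_\nu$ is translation invariant. Therefore this probability is the same at every position $u$, and equals the left side of \eqref{eq:lambda}. Drawing $\rho$ with $O(\log(N/\eta))$ bits of precision adds at most $\eta/2$ to the error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ac0p}]
Let $\ell=((p-1)\lceil\log_2(4s/\eps)\rceil)^d$. By Razborov and Smolensky \cite{Raz87,Smo87}, under any distribution, every circuit in the class is within distance $\eps/4$ of a member of $\cP_\ell$. So it suffices to $(1+\gamma,\eps/2,\delta)$-PAC-verify $\cP_\ell$.

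Substituting $r$-juntas into a member of $\cP_\ell$ gives a member of $\cP_{\ell r}$. By Theorem~\ref{thm:polys}, this class has a $(1+\gamma,\eps/26)$-learner that runs in time
\[
T=\exp\big(O(\log^{2d}(s/\eps)\cdot\log^3n/\gamma^2)\big).
\]
Now apply Corollary~\ref{cor:juntas} and Theorem~\ref{thm:fast}.
\end{proof}

\end{document}
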